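\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short convergence proof of the adaptive LP-Newton method
for SOCPs via widened cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LP-Newton method of Okuno and Tanaka solves a second-order cone
programming problem (SOCP) by alternating projections with cutting planes.
They proved that, if the optimal set is nonempty and compact, then the
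iterates are bounded and all their accumulation points are optimal.
We give a short, self-contained proof of this theorem.
Two elementary inequalities place all but finitely many iterates in a convex
set that is arbitrarily close to the optimal set, which yields boundedness
and optimality at once. No subsequence or recession direction is needed.
We also deduce the convergence of the dual algorithm, after correcting its
rule for degenerate iterations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given $A \in \bbR^{m \times n}$, $b \in \bbR^{m}$, and $c \in \bbR^{n}$,
we study the second-order cone programming problem (SOCP)
\begin{equation}
\label{eq:P}
\begin{array}{ll}
\text{maximize}   & c^{\top} x\\
\text{subject to} & Ax = b,\quad x \in \calK.
\end{array}
\end{equation}
The variable $x$ consists of blocks
$x^{i} = (x^{i}_{1}, \bar{x}^{i}) \in \bbR \times \bbR^{n_{i}-1}$,
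$i = 1, \dots, p$, and
\[
\calK := \{x \in \bbR^{n} : x^{i}_{1} \ge \|\bar{x}^{i}\|\ (i = 1, \dots, p)\}.
\]
Norms are Euclidean. We set $\bbR^{0} = \{0\}$, so that blocks with
$n_{i} = 1$ need no separate treatment. If $V_{i}$ is the closed unit ball of
$\bbR^{n_{i}-1}$, then $x \in \calK$ is equivalent to the semi-infinite system
\begin{equation}
\label{eq:SIP}
x^{i}_{1} + v^{\top} \bar{x}^{i} \ge 0 \qquad (v \in V_{i};\ i = 1, \dots, p).
\end{equation}

The LP-Newton method originates in the work of Fujishige et al.~\cite{FHYZ09}
on linear programs (LPs) with box constraints. It was adapted to standard form
LPs by Kitahara et al.~\cite{KMS13} and to conic boxes by Silvestri and
Reinelt~\cite{SR17}. Okuno and Tanaka~\cite{OT19} combined it with cuts drawn
from \eqref{eq:SIP} to obtain the \emph{adaptive LP-Newton (ALPN) method} for
SOCP~\eqref{eq:P}. Their main result \cite[Proposition~1 and Theorem~1]{OT19}
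says that, if the optimal set is nonempty and compact, the iterates are bounded
and accumulate only at optimal solutions. A later journal article~\cite{TO21}
treats conic programs. We have not had access to it, and our comparisons refer
to \cite{OT19}.

The proof in \cite{OT19} rests on a lemma about the accumulation points of
arbitrarily rescaled iterates, which is proved by extracting a joint
subsequence of iterates and cuts and taking an iterated limit. The lemma is
applied twice: first to show that an unbounded run would produce a recession
direction of the optimal set, and then to show that accumulation points are
feasible. The monotonicity of the Newton step is referred to
\cite[Lemma~3.1]{KMS13}.

Our proof dispenses with that lemma and with both of its applications.
We observe that, for each $\eps \in (0,1)$, all but finitely many iterates lie
in the \emph{widened cone} given by $x^{i}_{1} \ge (1-\eps)\|\bar{x}^{i}\|$.
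This is a pigeonhole statement about the cuts and requires no bound on the
iterates. Since the widened cone is still convex, the iterates are trapped in
convex sets that shrink to the optimal set, and the whole theorem follows.

Each ingredient has precedents. Testing the projection inequality at an optimum
(Lemma~\ref{lem:newton}) is the usual justification of an LP-Newton step; see
\cite{FHYZ09,KMS13} and \cite[Lemma~1]{LMS26}. Compactness arguments for cutting
planes go back to Kelley~\cite{Kel60}. Packing versions appear, for example, in
\cite{BC20,MP14}, where the iterates themselves are packed and must therefore be
bounded beforehand. Dai~\cite[Theorem~2.2]{Dai26} bounds the violation of a
second-order cone by the angle to an earlier cut, and \eqref{eq:near} below is
an estimate of the same kind. Widened cones measure the accuracy of polyhedral
approximations in Ben-Tal and Nemirovski~\cite{BN01}, and our last step is a
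classical property of convex sets (compare \cite[Theorem~27.2]{Roc70}).
Our contribution is to combine these ideas so that no separate boundedness proof
is required. None of the cited results is invoked in the proofs.

Section~\ref{sec:primal} recalls the ALPN method, and Section~\ref{sec:conv}
proves the main theorem. Section~\ref{sec:dual} applies it to the dual
algorithm.

\section{Primal algorithm}
\label{sec:primal}

Write $\bar{A}x := (c^{\top}x, Ax) \in \bbR \times \bbR^{m}$. For a family $E$
of finite sets $E_{i} \subseteq V_{i}$, let
\[
\calK_{E} := \{x \in \bbR^{n} : x^{i}_{1} + v^{\top}\bar{x}^{i} \ge 0\
(v \in E_{i};\ i = 1, \dots, p)\} \supseteq \calK.
\]
The cone $\bar{A}\calK_{E}$ is polyhedral, so the projection onto it exists.
Let $\theta^{\ast}$ be the optimal value of SOCP~\eqref{eq:P}.
Algorithm~\ref{alg:ALPN} is the method of \cite{OT19}.

\begin{algorithm}[ht]
\caption{The ALPN method of Okuno and Tanaka}
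\label{alg:ALPN}
\begin{algorithmic}[1]
\State Take finite sets $E^{(0)}_{i} \subseteq V_{i}$ and a number
  $\gamma^{(0)} \ge \theta^{\ast}$.
\For{$k = 0, 1, 2, \dots$}
  \State Project $(\gamma^{(k)}, b)$ onto $\bar{A}\calK_{E^{(k)}}$, and call the
    result $(\zeta^{(k)}, b^{(k)})$.
  \State Take any $x^{(k)} \in \calK_{E^{(k)}}$ with
    $c^{\top}x^{(k)} = \zeta^{(k)}$ and $Ax^{(k)} = b^{(k)}$.
  \State If $b^{(k)} = b$ and $x^{(k)} \in \calK$, stop and return $x^{(k)}$.
  \State Compute $\gamma^{(k+1)}$ by \eqref{eq:update}.
  \State For each $i$, take a minimizer $v^{i,(k)}$ of
    $v^{\top}\bar{x}^{i,(k)}$ over $v \in V_{i}$.
  \State For each $i$, put $E^{(k+1)}_{i} := E^{(k)}_{i} \cup \{v^{i,(k)}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The Newton step moves to the point where the line $\bbR \times \{b\}$ meets the
supporting hyperplane determined by the projection:
\begin{equation}
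\label{eq:update}
\gamma^{(k+1)} :=
\begin{cases}
\zeta^{(k)} - \dfrac{\|b - b^{(k)}\|^{2}}{\gamma^{(k)} - \zeta^{(k)}}
  & (\zeta^{(k)} \ne \gamma^{(k)}),\\[2ex]
\gamma^{(k)} & (\zeta^{(k)} = \gamma^{(k)}).
\end{cases}
\end{equation}
We call the second case \emph{degenerate}. It is left implicit in the primal
algorithm of \cite{OT19}. We shall see that $b^{(k)} = b$ in this case, so that
$(\gamma^{(k)}, b)$ is its own projection and already lies on both the line and
the hyperplane.

In \cite{OT19}, the initial LP relaxation is required to have an optimum, and
$\gamma^{(0)}$ is taken sufficiently large. For the main theorem we need only
$\gamma^{(0)} \ge \theta^{\ast}$.

We use the projection through its variational inequality,
\begin{equation}
\label{eq:proj}
(\gamma^{(k)} - \zeta^{(k)})(c^{\top}x - \zeta^{(k)})
+ (b - b^{(k)})^{\top}(Ax - b^{(k)}) \le 0
\qquad (x \in \calK_{E^{(k)}}),
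\end{equation}
and the choice of the cut through the identity
\begin{equation}
\label{eq:cut}
(v^{i,(k)})^{\top}\bar{x}^{i,(k)} = -\|\bar{x}^{i,(k)}\|.
\end{equation}

\section{Convergence analysis}
\label{sec:conv}

Throughout this section we work under the hypothesis of \cite{OT19}.

\begin{assumption}
\label{H1}
SOCP~\eqref{eq:P} has a nonempty compact set $\calS$ of optimal solutions.
\end{assumption}

We need one lemma for the Newton step and one for the cuts.

\begin{lemma}
\label{lem:newton}
At every iteration $k$, with $\gamma^{(k+1)}$ given by \eqref{eq:update},
\[
\theta^{\ast} \le \gamma^{(k+1)} \le \zeta^{(k)} \le \gamma^{(k)}
\qquad\text{and}\qquad
\|b - b^{(k)}\| \le \gamma^{(k)} - \gamma^{(k+1)}.
\]
\end{lemma}

\begin{proof}
By induction, we may assume $\gamma^{(k)} \ge \theta^{\ast}$.
Substituting an optimal solution for $x$ in \eqref{eq:proj} gives
\begin{equation}
\label{eq:test}
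\|b - b^{(k)}\|^{2} \le (\gamma^{(k)} - \zeta^{(k)})(\zeta^{(k)} - \theta^{\ast}).
\end{equation}
The product is thus nonnegative, so
$\theta^{\ast} \le \zeta^{(k)} \le \gamma^{(k)}$.
If $\zeta^{(k)} = \gamma^{(k)}$, then $b^{(k)} = b$ by \eqref{eq:test}, and both
claims hold. Otherwise, dividing \eqref{eq:test} by
$\gamma^{(k)} - \zeta^{(k)} > 0$ shows that
$\theta^{\ast} \le \gamma^{(k+1)} \le \zeta^{(k)}$, and \eqref{eq:update} gives
\[
\|b - b^{(k)}\|^{2}
= (\gamma^{(k)} - \zeta^{(k)})(\zeta^{(k)} - \gamma^{(k+1)})
\le (\gamma^{(k)} - \gamma^{(k+1)})^{2}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:cut}
For each $\eps > 0$ and each $i$, we have
$x^{i,(k)}_{1} \ge (1-\eps)\|\bar{x}^{i,(k)}\|$ for all but finitely many $k$.
\end{lemma}

\begin{proof}
If $j < k$, then $x^{(k)}$ satisfies the cut $v^{i,(j)}$. Hence, by
\eqref{eq:cut} and the Cauchy--Schwarz inequality,
\begin{equation}
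\label{eq:near}
x^{i,(k)}_{1} \ge -(v^{i,(j)})^{\top}\bar{x}^{i,(k)}
\ge \bigl(1 - \|v^{i,(k)} - v^{i,(j)}\|\bigr)\,\|\bar{x}^{i,(k)}\|.
\end{equation}
So the claimed inequality can fail at $k$ only if $v^{i,(k)}$ is farther than
$\eps$ from every earlier $v^{i,(j)}$. This happens only finitely often, because
the ball $V_{i}$ cannot contain infinitely many points that are pairwise more
than $\eps$ apart.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{H1} hold. If Algorithm~\ref{alg:ALPN} stops, it returns an
optimal solution. Otherwise, $\dist(x^{(k)}, \calS) \to 0$. In particular,
$\{x^{(k)}\}$ is bounded, and each of its accumulation points solves
SOCP~\eqref{eq:P}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:newton}, $c^{\top}x^{(k)} \ge \theta^{\ast}$ for every $k$, so
a returned point is optimal. Suppose that the run is infinite. By the same lemma,
$\{\gamma^{(k)}\}$ is nonincreasing and bounded below, and hence
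$Ax^{(k)} \to b$. Together with Lemma~\ref{lem:cut}, this shows that, for each
$\eps \in (0,1)$, all but finitely many iterates lie in
\[
\calS_{\eps} := \bigl\{x : c^{\top}x \ge \theta^{\ast},\ \|Ax - b\| \le \eps,\
x^{i}_{1} \ge (1-\eps)\|\bar{x}^{i}\|\ (i = 1, \dots, p)\bigr\}.
\]
These sets are closed and convex, they decrease as $\eps \downarrow 0$, and
their intersection is $\calS$.

Fix $\delta > 0$. The set $D := \{x : \dist(x, \calS) = \delta\}$ is compact and
disjoint from $\calS$. By the finite intersection property, it is disjoint from
some $\calS_{\eps}$. Every $x \in \calS_{\eps}$ then satisfies
$\dist(x, \calS) < \delta$, since otherwise the segment from $x$ to a point of
$\calS$, which lies in $\calS_{\eps}$, would meet $D$. Thus
$\dist(x^{(k)}, \calS) < \delta$ for all large $k$. The last assertions follow
because $\calS$ is bounded and closed.
\end{proof}

\begin{remark}
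The two lemmas use only $\calS \ne \emptyset$. As every $\calS_{\eps}$ is closed,
accumulation points are therefore optimal even if $\calS$ is unbounded.
The lemmas also show that the number of indices $k$ with
$x^{(k)} \notin \calS_{\eps}$ is at most
\[
\frac{\gamma^{(0)} - \theta^{\ast}}{\eps}
+ \sum_{i=1}^{p} \Bigl(1 + \frac{2}{\eps}\Bigr)^{n_{i}-1}.
\]
Indeed, $\sum_{k}\|b - b^{(k)}\| \le \gamma^{(0)} - \theta^{\ast}$, and the balls
of radius $\eps/2$ around the exceptional cuts of block $i$ are disjoint subsets
of a ball of radius $1 + \eps/2$ in $\bbR^{n_{i}-1}$.
\end{remark}

\section{Dual algorithm}
\label{sec:dual}

\subsection{Description of the algorithm}

Okuno and Tanaka also use the ALPN iterates to solve the dual problem
\begin{equation}
\label{eq:D}
\begin{array}{ll}
\text{minimize}   & b^{\top} y\\
\text{subject to} & A^{\top}y - c \in \calK.
\end{array}
\end{equation}
In this section we adopt their initialization: the LP
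$\max\{c^{\top}x : Ax = b,\ x \in \calK_{E^{(0)}}\}$ has an optimum, and
$\gamma^{(0)}$ is large enough to exceed its value. Then
$(\gamma^{(0)}, b) \notin \bar{A}\calK_{E^{(0)}}$, so iteration $0$ is not
degenerate. Define
\begin{equation}
\label{eq:y}
y^{(k)} :=
\begin{cases}
-\dfrac{b - b^{(k)}}{\gamma^{(k)} - \zeta^{(k)}}
  & (\zeta^{(k)} \ne \gamma^{(k)}),\\[2ex]
y^{(k-1)} & (\zeta^{(k)} = \gamma^{(k)}),
\end{cases}
\qquad
\eta^{(k)} := A^{\top}y^{(k)} - c.
\end{equation}
This is the rule of \cite[Algorithm~2]{OT19}, except that the latter puts
$y^{(k)} = 0$ at degenerate iterations. Remark~\ref{rem:zero} shows that a
change is necessary there.

\begin{proposition}
\label{prop:dual}
Under Assumption~\ref{H1}, every $y^{(k)}$ is feasible for SOCP~\eqref{eq:D},
and $b^{\top}y^{(k)} = \gamma^{(k+1)}$.
\end{proposition}

\begin{proof}
A degenerate iteration changes neither $y$ nor $\gamma$, so we may assume
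$\gamma^{(k)} > \zeta^{(k)}$. Dividing \eqref{eq:proj} by
$\gamma^{(k)} - \zeta^{(k)}$ gives $(\eta^{(k)})^{\top}(x - x^{(k)}) \ge 0$ for
all $x \in \calK_{E^{(k)}}$. The choices $x = 0$ and $x = 2x^{(k)}$ yield
$(\eta^{(k)})^{\top}x^{(k)} = 0$, that is,
$(b^{(k)})^{\top}y^{(k)} = \zeta^{(k)}$. Hence $(\eta^{(k)})^{\top}x \ge 0$ on
$\calK$, and $\eta^{(k)} \in \calK$ because $\calK$ is self-dual. Finally,
$b^{\top}y^{(k)} = \zeta^{(k)} + (b - b^{(k)})^{\top}y^{(k)} = \gamma^{(k+1)}$
by \eqref{eq:update}.
\end{proof}

\subsection{Convergence analysis}

As in \cite{OT19}, we add Slater's condition.

\begin{assumption}
\label{H2}
The rows of $A$ are linearly independent, and $Az = b$ for some
$z \in \interior\calK$.
\end{assumption}

\begin{theorem}
\label{thm:dual}
Let Assumptions~\ref{H1} and \ref{H2} hold, and let the run be infinite. Then
$\{y^{(k)}\}$ is bounded, and each of its accumulation points is optimal for
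SOCP~\eqref{eq:D}.
\end{theorem}

\begin{proof}
Let $\calK$ contain the closed ball of radius $r > 0$ around $z$. The function
$x \mapsto (\eta^{(k)})^{\top}x$ is nonnegative on this ball, so
\[
r\|\eta^{(k)}\| \le (\eta^{(k)})^{\top}z
= \gamma^{(k+1)} - c^{\top}z \le \gamma^{(0)} - c^{\top}z.
\]
As $A^{\top}$ is injective, $\{y^{(k)}\}$ is bounded. By
Proposition~\ref{prop:dual}, Lemma~\ref{lem:newton}, and Theorem~\ref{thm:main},
$\theta^{\ast} \le b^{\top}y^{(k)} \le c^{\top}x^{(k)} \to \theta^{\ast}$.
Every accumulation point is therefore dual feasible with value $\theta^{\ast}$,
and it is optimal by weak duality.
\end{proof}

\begin{remark}
\label{rem:zero}
If only finitely many iterations are degenerate, the two rules eventually agree,
and Theorem~\ref{thm:dual} is \cite[Theorem~2]{OT19}. Otherwise, the rule
$y^{(k)} = 0$ can fail. Take $p = 1$, $n = 3$, $A = c^{\top} = (1,0,0)$, $b = 1$,
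$E^{(0)}_{1} = \{(\pm 1, 0), (0, \pm 1)\}$, and any $\gamma^{(0)} > 1$.
Then $\calS$ is a disk, and both assumptions hold. Since
$\bar{A}\calK_{E^{(k)}} = \{(t,t) : t \ge 0\}$ for all $k$, we get
$\gamma^{(1)} = 1$, and every iteration $k \ge 1$ is degenerate. At such an
iteration, $x^{(k)}$ may be any point of the polygon
$\{x \in \calK_{E^{(k)}} : x_{1} = 1\}$. Always choosing it outside the disk
gives an infinite run. The original rule then yields $y^{(k)} = 0$ for all
$k \ge 1$, which violates the dual constraint $y \ge 1$, whereas \eqref{eq:y}
yields the optimum $y^{(k)} = 1$.
\end{remark}

\section{Conclusions}

The global convergence of the ALPN method follows from the two inequalities
\eqref{eq:test} and \eqref{eq:near}. They confine the late iterates to convex
sets that shrink to the optimal set, so boundedness and optimality are obtained
together. The same inequalities bound the number of iterates outside these sets,
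and the dual theorem follows because $\gamma^{(k+1)}$ is the objective value of
a dual feasible point. Our iteration bound is exponential in the block
dimensions, and we do not know whether the method satisfies a substantially
better one.

\end{document}
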